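# Input Noise Rejection Is Equivalent to Whiteness Testing in White Gaussian Noise: Theory and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—The error whitening criterion estimates the weights of a linear combiner from noisy inputs without knowing the noise covariance, provided that the input is correlated at a chosen lag. Other methods exploit other features of the input. We show that, for temporally white Gaussian noise and bounded powers, one quantity governs all such methods: the false-alarm exponent with which the input record can be told apart from white noise. The input is an arbitrary sequence. Any whiteness test that detects it with false-alarm probability $e^{-D}$ can be converted, as a black box and in polynomial time, into an estimator with error $O(D^{-1/2})$. Conversely, any estimator with error $\epsilon$ can be converted into a test with exponent of order $\epsilon^{-2}$. The results cover exponents between a constant and the record length $N$. Each conversion gives up a fixed, arbitrarily small margin in noise level. The constants depend on this margin and on the number of weights, and with several weights the first conversion loses a further factor $\sqrt{1+\log(N/D)}$. Up to these losses, one estimator matches the best of a given list on every individual input. For a single weight, data compression yields a root-$N$ estimator for every stationary ergodic input other than white Gaussian noise.

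**Index Terms**—Error whitening, errors-in-variables, instrumental variables, noisy system identification, whiteness tests.

## I. INTRODUCTION

Input noise biases the least squares estimate of a linear system, and each known remedy needs additional structure. Total least squares needs the noise covariance up to scale [2]. Instrumental variables (IV) methods need signals that are correlated with the input but not with the noise [3]. The error whitening criterion (EWC) of Rao, Erdogmus, and Principe [1] needs an invertible input correlation matrix at a nonzero lag. Higher order methods need a nonvanishing input cumulant [4], [5]. Sharp answers are known for particular input models. For independent, identically distributed inputs, Reiersøl [6] characterized identifiability, and Bickel and Ritov [7] constructed efficient estimators under Gaussian noise. For a given linear space of instruments, Mikusheva and Sun [8] found the strength needed for consistent inference. These results leave open the general question behind EWC: for which inputs can white noise of unknown covariance be rejected, and how accurately?

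We answer this question for Gaussian noise, with no model for the input beyond a power bound. The starting point is that the EWC equations use, as an instrument, the gradient of one particular whiteness statistic. We prove that every whiteness test can take its place, including a discontinuous program such as a compressor or a decoder. We also prove that every estimator which rejects the noise gives rise to a whiteness test. For one weight, the two reductions give

$$\text{best attainable error}\ \asymp\ (\text{best false-alarm exponent})^{-1/2},$$

up to a fixed margin in the noise level, for exponents up to $N$. For any fixed number of weights, the same holds up to a logarithmic factor that disappears at the root-$N$ rate. Both reductions run in polynomial time, so they also characterize what efficient algorithms can achieve. They are batch procedures with large constants and are not proposed as practical filters.

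Several ingredients are borrowed. Stein's identity has been used to cancel Gaussian components in [9] and [10], and splitting Gaussian data by added noise is developed in [11]. Our main lemma uses a version of Jarzynski's identity [12], derived by the Feynman–Kac method of [13]. Related reductions include algorithmic concentration of measure [14], which is efficient for sets of inverse polynomial measure, and the conversion of community recovery into testing in [15]. Here the sets may be exponentially small. Moreover, because the noise level is unknown, finding a vector correlated with the signal is not enough.

Section II gives the model, and Section III collects properties of dithered records. Sections IV and V present the two reductions. Section VI derives their consequences and is followed by conclusions.

## II. WHITENESS TESTS AND ESTIMATORS

A random matrix with $N$ rows is called *white with covariance $Q$* if its rows are independent $\mathcal N(0,Q)$ vectors. We observe

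$$X=S+U,\qquad d=Sw+u. \tag{1}$$

The noise-free input $S\in\mathbb R^{N\times n}$ is deterministic, $w\in\mathbb R^n$ is the weight vector, and $[U,u]$ is white with unknown covariance. In particular, input and output noise may be correlated. The covariance of $U$ is denoted by $V$. This is the ADALINE setting of [1] with Gaussian noise. Random inputs independent of the noise are handled by conditioning.

Fix $K\ge2$ and a *margin* $\mu\in(0,1]$. The pair $(S,V)$ is *regular* if

$$\|S\|^2\le KN,\qquad K^{-1}I\preceq V\preceq KI .$$

Here $\|\cdot\|$ is the operator norm, and $|\cdot|$ will denote the Euclidean norm. We always assume that $|w|\le K$ and that the output noise variance is at most $2K$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $K$ and $\mu$.

*Definition 1:* A *whiteness test of exponent $D$* is a randomized map $T:\mathbb R^{N\times n}\to\{0,1\}$ that fires (returns 1) on $X$ with probability at most $e^{-D}$ whenever $\operatorname{rank}S<n$, for every $V\succ0$. It *detects* $(S,V)$ if it fires on the corresponding $X$ with probability at least $1/2$.

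Thus the null hypothesis says that some combination of the input channels is pure noise. For $n=1$, it says that $X$ is white with unknown variance.

*Definition 2:* An estimator $\hat w(X,d)$ has *accuracy $\epsilon$ at $(S,V)$* if $\mathbb P(|\hat w-w|\le\epsilon)\ge0.9$ for every $|w|\le2$ and every noise covariance with input block $V$ and output variance at most $2\|V\|$.

Running time counts real arithmetic operations, random draws, and calls to a given test or estimator.

To see the connection with EWC, take $n=1$ and the whiteness statistic $\sum_kx_kx_{k-L}$. Apart from end effects, its gradient has entries $z_k=x_{k-L}+x_{k+L}$. The IV equation $z^T(d-Xw)=0$ is then the sample form of the equation $\mathbf R_Lw=\mathbf P_L$ of [1].

## III. SOME PROPERTIES OF DITHERED RECORDS

*1) Every Function of a Dithered Record Gives an Instrument:* The following lemma is used in both reductions.

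*Lemma 1:* Let $[U,\zeta]$ be white, where $\zeta$ is one column with variance $\sigma_\zeta^2$ and with cross covariance $\kappa\in\mathbb R^n$ with $U$. Let $\Xi$ be independent and white with covariance $Q\succ0$. Let $g\in\mathbb R^N$ be a randomized function of $X+\Xi$ with $|g|\le1$, and put

$$\Gamma=\mathbb E\big[g^T(\zeta-\Xi Q^{-1}\kappa)\mid X,\zeta\big].$$

Then $\mathbb E e^{\lambda\Gamma}\le\exp\{\lambda^2(\sigma_\zeta^2+\kappa^TQ^{-1}\kappa)/2\}$ for every real $\lambda$.

*Proof:* The vector $\zeta-\Xi Q^{-1}\kappa$ is white with variance $\sigma_\zeta^2+\kappa^TQ^{-1}\kappa$. It is uncorrelated with $U+\Xi$, and hence independent of $g$. Its inner product with $g$ therefore obeys the bound, and Jensen's inequality transfers the bound to $\Gamma$. □

Define

$$h=\mathbb E[g\mid X],\qquad q=\mathbb E[Q^{-1}\Xi^Tg\mid X],\qquad z=h-Xq/N. \tag{2}$$

Let $\mathbf e=d-Xw=u-Uw$ be the error at the true weights, and let $\kappa$ be its cross covariance with $U$. Then

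$$z^T\mathbf e=(h^T\mathbf e-q^T\kappa)-q^T(X^T\mathbf e/N-\kappa). \tag{3}$$

Lemma 1 controls the first term. The Cauchy–Schwarz inequality gives $|q|^2\le N\|Q^{-1}\|$, so the second term is also of order one for fixed $n$. Hence $z$ is a valid instrument, although its construction does not use $\kappa$.

*2) Strength of the Instrument:* The difficulty is to make $X^Tz$ large. For $n=1$, the choice $h\propto X$ is well correlated with $S$, but the correction in (2) cancels it completely. A useful $g$ must capture a difference between $X$ and white noise *of the same power*.

*3) Amplification of a Test:* Added noise also allows the detection probability to be raised by repetition.

*Lemma 2:* Let $\psi(x)$ be the probability that a test fires on $x+Z'$, where $Z'$ is a Gaussian vector with covariance at least $(\mu/2)I$. Let $Z$ be Gaussian with any mean and covariance at most $KI$. If $\mathbb E\psi(Z)\ge p$ with $0<p\le1/2$, then $\mathbb P(\psi(Z)\ge p^C)\ge1-p$.

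*Proof:* We may assume $\psi\not\equiv1$. Let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma, $\Phi^{-1}\circ\psi$ is $\sqrt{2/\mu}$-Lipschitz. Gaussian concentration [17] confines $\Phi^{-1}(\psi(Z))$ to an interval of length $C\sqrt{\log(1/p)}$, except with probability less than $p/2$. Since $\mathbb P(\psi(Z)\ge p/2)\ge p/2$, this interval contains a point no smaller than $\Phi^{-1}(p/2)$. Its lower end is therefore at least $-C'\sqrt{\log(1/p)}$. □

## IV. FROM TESTS TO ESTIMATORS

Let $\gamma=\mathcal N(0,I_N)$. The Ornstein–Uhlenbeck semigroup and its generator are

$$P_t\varphi(y)=\int\varphi\big(e^{-t}y+\sqrt{1-e^{-2t}}\,\xi\big)\,d\gamma(\xi),\qquad \mathcal L=\Delta-y\cdot\nabla .$$

We let the record diffuse toward white noise while a force tries to keep the test firing. The accumulated force will serve as $g$. The analysis does not require the diffusion to mix.

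*Lemma 3:* For each $a\in(0,1]$, there are constants $c_0,\epsilon_0,D_0>0$ and an algorithm with the following property. Let $D_0\le D\le N$, and let $\varphi(y)$ be the firing probability of a randomized oracle on $\mathbb R^N$. Given $D$ and a point $Y_0$, the algorithm returns a vector $g$ with $|g|\le1$ in time polynomial in $N$. Suppose that $Y_0\sim\mathcal N(m,\sigma^2I)$, where $\sigma^2=1-e^{-2a}$ and $|m|^2\le2N$, and that

$$\int\varphi\,d\gamma\le e^{-D},\qquad \mathbb E P_{2a}\varphi(Y_0)\ge1-\epsilon_0 .$$

Then

$$\mathbb E\big\langle g,\;Y_0-(Y_0-m)/\sigma^2\big\rangle\ge c_0\sqrt D. \tag{4}$$

The algorithm does not know $m$. The function $\varphi$ may be random and independent of $Y_0$. In that case the first condition must hold for each realization, and the expectations include $\varphi$.

*Proof:* We condition on $\varphi$ and analyze a continuous-time procedure. Appendix B discretizes it.

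*Step 1 (Construction).* Put

$$\beta=\lfloor D/2\rfloor,\qquad t_*=\log(4N),\qquad \eta_t=\tfrac a2e^{-t/2},\qquad F_t=P_{a+2\eta_t}\varphi .$$

Then $F_0=P_{2a}\varphi$ and $\partial_tF_t=-\eta_t\mathcal LF_t$. With a standard Brownian motion $B_t$, run

$$dY_t=\big(-Y_t+(1+\eta_t)f_t\big)dt+\sqrt2\,dB_t,\qquad f_t=\beta\nabla F_t(Y_t), \tag{5}$$

and set $A_t=\int_0^t\eta_s|f_s|^2ds$.

The *checkpoints* are $t_*$ and the times $t\in(0,t_*)$ at which $\beta e^{-t/2}$ is an integer. There are at most $\beta$ of them. Since $|\nabla P_s\varphi|\le(2s)^{-1/2}$, we have $|f_t|^2\le\beta^2/(2a)$. Thus $A_t$ grows by at most $\beta/2$ before the first checkpoint and between successive ones.

Draw an independent threshold uniformly from $[\beta,3\beta/2]$. Let $\tau$ be the first checkpoint at which $A_t$ has reached the threshold, or $t_*$ if there is none. Then

$$A_\tau\le2\beta,\qquad A_\tau+\beta\mathbf 1_{\{\tau=t_*\}}\ge\beta. \tag{6}$$

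Put $k_0=4/(a\sigma)^2$, $k(t)=k_0e^{-t}$, and $\omega(t)=\exp(-2\int_0^tk)$. Define

$$H=\int_0^\tau\omega(s)(1-\eta_s)e^{-s}f_s\,ds,\qquad g=H/\sqrt{3\beta/a}.$$

By Cauchy–Schwarz, $|H|^2\le A_\tau\int_0^\infty e^{-2s}\eta_s^{-1}ds\le3\beta/a$. Hence $|g|\le1$.

*Step 2 (Lower bounds on the work).* Call the process (5) without the force term *free*. Let $p_t$ be its density relative to $\gamma$, and let $v_t=\nabla\log p_t$. The second argument in (4) is $v_0(Y_0)$. Along the forced process, put

$$W_t=\int_0^t(1-\eta_s)\langle f_s,v_s(Y_s)\rangle ds,\qquad \Theta_t=\beta(F_0(Y_0)-1)+A_t-W_t .$$

Appendix A proves that, for deterministic $t$,

$$\mathbb Ee^{\Theta_t}=e^{-\beta}\int e^{\beta F_t}p_t\,d\gamma\le1. \tag{7}$$

At time $t_*$, the free process has variance $1-x$ with $0\le x\le(4N)^{-2}$, and mean $m_*$ with $|m_*|^2\le1/(8N)$. Thus

$$\int p_{t_*}^2d\gamma=(1-x^2)^{-N/2}e^{|m_*|^2/(1+x)}\le2 .$$

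Convexity gives $\int e^{2\beta F_{t_*}}d\gamma\le1+e^{2\beta-D}\le2$. By Cauchy–Schwarz in (7), $\mathbb Ee^{\Theta_{t_*}+\beta}\le2$.

For $t\le t_*$, the time $t\wedge\tau$ has at most $\beta$ possible values. Summing the exponential bounds over these values and applying Jensen's inequality gives

$$\mathbb E\Theta_{t\wedge\tau}\le\log\beta,\qquad \mathbb E\big[\Theta_\tau+\beta\mathbf 1_{\{\tau=t_*\}}\big]\le\log(\beta+1).$$

Write $\bar A(t)=\mathbb EA_{t\wedge\tau}$ and $r_0=\beta(1-\mathbb EF_0(Y_0))+\log(\beta+1)$. Using (6), we obtain

$$\mathbb EW_{t\wedge\tau}\ge\bar A(t)-r_0,\qquad \mathbb EW_\tau\ge\tfrac12\bar A(t_*)+\tfrac12\beta-r_0. \tag{8}$$

*Step 3 (Replacing $v_s$ by $v_0$).* Let $\zeta_s=v_s(Y_s)-e^{-s}v_0(Y_0)$. For the free process, reversibility and $\nabla P_s=e^{-s}P_s\nabla$ give

$$v_s(Y_s)=e^{-s}\mathbb E[v_0(Y_0)\mid Y_s].$$

Under the free law, $\zeta_s$ is therefore centered Gaussian and independent of $Y_s$. Its covariance is at most $\nu_sI$, where $\nu_s=e^{-2s}/\sigma^2$. Since $f_s$ is a function of $Y_s$, the variable

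$$\Psi_s=\frac{\eta_s}{\nu_s}\Big(\langle f_s,\zeta_s\rangle-\tfrac12\eta_s|f_s|^2\Big)$$

satisfies $\mathbb E_{\rm free}e^{\Psi_s}\le1$. Consequently, $\mathbb E_{\rm free}\exp(\mathbf 1_{\{s<\tau\}}\Psi_s)\le2$.

Switch off the force after $\tau$, which changes none of the stopped quantities. By Girsanov's theorem, the relative entropy of the resulting law on $[0,s]$ with respect to the free law is

$$\tfrac14\mathbb E\int_0^{s\wedge\tau}(1+\eta_t)^2|f_t|^2dt\le\bar A(s)/\eta_s .$$

Apply the entropy inequality $\mathbb E_{\mathbb Q}\Psi\le{\rm KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^\Psi$. Since $\nu_s/\eta_s^2=k(s)$, it gives, for almost every $s$,

$$\mathbb E\big[\mathbf 1_{\{s<\tau\}}\langle f_s,\zeta_s\rangle\big]\le\tfrac12\bar A'(s)+k(s)\big(\bar A(s)+1\big). \tag{9}$$

*Step 4 (Combining the bounds).* Define

$$\mathcal I(t)=\mathbb E\int_0^{t\wedge\tau}(1-\eta_s)e^{-s}\langle f_s,v_0(Y_0)\rangle ds,\qquad J(t)=\int_0^tk\bar A,$$

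and let $r=r_0+k_0$. The right side of (9) is nonnegative, so (9) survives multiplication of its left side by $1-\eta_s$. Together with (8), it yields

$$\mathcal I(t)\ge\tfrac12\bar A(t)-J(t)-r,\qquad \mathcal I(t_*)\ge\tfrac12\beta-J(t_*)-r .$$

The weight $\omega$ is decreasing and satisfies $(\omega J)'=-\omega'(\bar A/2-J)$. On integrating by parts, the terms in $J$ cancel:

$$\mathbb E\langle H,v_0(Y_0)\rangle=\omega(t_*)\mathcal I(t_*)-\int_0^{t_*}\omega'\mathcal I\ \ge\ \tfrac12\omega(t_*)\beta-r .$$

Now average over $\varphi$ and use $\omega(t_*)\ge e^{-2k_0}$. Take $\epsilon_0=e^{-2k_0}/8$, and take $D_0$ so large that $\log(\beta+1)+k_0\le\epsilon_0\beta$. The right side is then at least $2\epsilon_0\beta$. Division by $\sqrt{3\beta/a}$ proves (4). □

*1) The Instrument for One Direction:* Choose $a$ so that $3K(e^{6a}-1)=\mu/2$, and let $c_0,\epsilon_0$ be as in Lemma 3. Put $s=e^{2a}-1$. We are given a test $T$, an integer $M$, a nonzero $b\in\mathbb R^n$, and a matrix $\bar R$ with

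$$(2K)^{-1}I\preceq\bar R\preceq3KI. \tag{10}$$

Let $\tilde b=b/(b^T\bar Rb)^{1/2}$ and $\ell=\bar R\tilde b$. Draw $\Xi$ white with covariance $Q=s\bar R$, and split the dithered record into

$$Y_0=e^{-a}(X+\Xi)\tilde b,\qquad X^\perp=(X+\Xi)(I-\tilde b\ell^T).$$

Define an oracle as follows. On input $y\in\mathbb R^N$, it forms

$$X''=e^{3a}y\ell^T+X^\perp+\Xi',$$

where $\Xi'$ is fresh and white with covariance $(e^{6a}-e^{2a})(\bar R-\ell\ell^T)$. It runs $T$ on $M$ copies of $X''$, each perturbed by independent white noise with covariance $\mu I-(e^{6a}-1)\bar R\succeq(\mu/2)I$. It fires if any run fires.

Apply the algorithm of Lemma 3 to $Y_0$ and this oracle, with exponent $D/2$. Its output $g$ is a randomized function of $X+\Xi$. Let $z(\bar R,b)$ be the resulting instrument (2).

*2) The Estimator:* Table I selects $n$ instruments by the determinant-doubling rule of [16]. Its parameters are

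$$\rho=\tfrac18c_0\sqrt{D/K},\qquad \delta=c_1\sqrt{D/N},\qquad M=\lceil\alpha^{-C_1}\rceil .$$

Here $\alpha$ is the allowed probability of abstaining. The constants $c_1\le1/(4K)$ and $C_1$ are fixed in the proof below.

**TABLE I. Estimator built from a whiteness test**

1. Round the entries of $\hat R=X^TX/N$ to multiples of $\delta/n$, obtaining $\bar R$. Abstain if (10) fails. Otherwise set $G=I_n$.
2. While some column $i$ of $G^{-1}$ has norm greater than $2/\rho$:
   - Normalize this column to a unit vector $b_0$. Round its entries to multiples of $\delta/n$, obtaining $b$.
   - Compute $z=z(\bar R,b)$, using averages of $N^4$ independent runs in (2).
   - Abstain if $z^TXb_0<\rho$ or $|z|>2+4K/\sqrt s$.
   - Otherwise set $z_i=z$, and replace row $i$ of $G$ by $z^TX$.
3. Return $\hat w=G^{-1}[z_1,\dots,z_n]^Td$.

*Theorem 1 (Noise Rejection With Any Test):* There is a constant $C_0$ with the following property. Let $0<\alpha\le1/2$ and $C_0(n+\log(1/\alpha))\le D\le N$, and put

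$$\Lambda=n^2\log(2n)+(n-1)\log(N/D).$$

The estimator in Table I runs in time polynomial in $N$ and $1/\alpha$. For every regular $(S,V)$:

a) For any map $T$ and any $1\le t\le D$, the probability that the estimator returns an answer with
$$|\hat w-w|>Cn\sqrt{(\Lambda+t)/D} \tag{11}$$
is at most $e^{-t}$.

b) If $T$ is a whiteness test of exponent $D$ that detects $(S,V+\mu I)$, the estimator returns an answer with probability at least $1-\alpha$.

*Proof:* If step 1 is passed, then $\|\hat R-\bar R\|\le\delta$ and $\hat R\preceq2\bar R$. The exact quantities in (2) then satisfy $|q|\le\sqrt{2KN/s}$ and $|z|\le1+4K/\sqrt s$.

A replacement multiplies $\det G$ by the inner product of the new row with column $i$ of $G^{-1}$, which exceeds 2. All rows have norm at most $C\sqrt N$, so Hadamard's inequality allows at most $Cn\log N$ replacements. This proves the time bound. At termination, every row of $G$ has norm at least $\rho/2>1$, so every initial row has been replaced. Therefore

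$$|\hat w-w|\le\frac{2n}{\rho}\max_i|z_i^T\mathbf e|. \tag{12}$$

We use two standard concentration bounds [17]. First, for $1\le t\le D$, with probability at least $1-e^{-t}/3$,

$$\big\|[X,\mathbf e]^T[X,\mathbf e]-\mathbb E[X,\mathbf e]^T[X,\mathbf e]\big\|\le C\sqrt{N(n+t)}. \tag{13}$$

Second, the Monte Carlo averages have errors at most $C/N$ in $h$ and $C$ in $q$ in every pass, except with total probability at most $e^{-N}/3$. Each computed $z$ is then within $C/\sqrt N$ of its exact value. On (13), this changes $z^TX$ and $z^T\mathbf e$ by at most $C$.

*Part a).* On (13), each entry of $\bar R$ belongs to a deterministic set of at most $Cn$ values. The vector $b$ has at most $(3n/\delta)^n$ possible values, and at most two when $n=1$. Thus the pairs $(\bar R,b)$ used by the algorithm lie in a deterministic set of size at most $e^{C\Lambda}$.

Apply Lemma 1 to each pair in this set that satisfies (10), and take a union bound. Except with probability $e^{-t}/3$, the first term in (3) is at most $C\sqrt{\Lambda+t}$ in absolute value for all of them. By (13), the second term is at most $C\sqrt{n+t}$. Substitution in (12) proves a).

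*Part b).* For large $C_0$, (13) with $t=1+\log(1/\alpha)$ shows that step 1 is passed with probability at least $1-\alpha/3$. By Lemma 2, with probability at least $1-\alpha/3$ the record $X$ also has the following property: after white noise of covariance $\mu I$ is added, $T$ fires with probability at least $p_1=(\alpha/3)^C$. Fix an $X$ with both properties. We verify the hypotheses of Lemma 3 for every $b$.

Given $X$, we have $Y_0\sim\mathcal N(m,\sigma^2I)$, where $m=e^{-a}X\tilde b$ and $|m|^2\le2N$. The matrix $X^\perp$, which determines the oracle, is independent of $Y_0$ because $\tilde b^T\bar R(I-\tilde b\ell^T)=0$.

Suppose that $y\sim\gamma$ and that $X^\perp$ is fixed. Each run of $T$ then receives $X^\perp$ plus white noise. Since $X^\perp\tilde b=0$, this is a null distribution. Hence $\int\varphi\,d\gamma\le Me^{-D}\le e^{-D/2}$ for large $C_0$.

Suppose instead that $y=e^{-2a}Y_0+\sqrt{1-e^{-4a}}\,\xi$ with $\xi\sim\gamma$. Then $X''-X$ is white with covariance $(e^{6a}-1)\bar R$, and each run of $T$ receives $X$ plus white noise of covariance $\mu I$. Apply Lemma 2 to $X''$ with $p=\min(p_1,\epsilon_0/2)$. The oracle fails to fire with probability at most $\epsilon_0/2+\exp(-Mp^C)$, which is at most $\epsilon_0$ for large $C_1$.

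Lemma 3 therefore applies. Since $\sigma^{-2}-1=1/s$,

$$Y_0-(Y_0-m)/\sigma^2=e^{-a}(X-\Xi/s)\tilde b .$$

Thus (4) and (10) give

$$b^T(X^Th-\bar Rq)\ge4\rho|b|\ge3\rho .$$

Now $X^Tz=X^Th-\hat Rq$. Replacing $\bar R$ by $\hat R$ and $b$ by $b_0$ costs at most $C\delta\sqrt N=Cc_1\sqrt D$, with $C$ independent of $c_1$. Monte Carlo error costs at most $C$. Choose $c_1$ small and then $C_0$ large. Then $z^TXb_0\ge\rho$ in every pass, and the algorithm does not abstain. □

## V. FROM ESTIMATORS TO TESTS

The converse test plants a random system on the given record and checks whether the estimator finds it.

Fix a unit vector $w_0$. Let $\mathcal B\subset\mathbb R^{2n+1}$ be the ball of radius $\mu/20$ centered at $(w_0,\mu w_0/2,\mu)$. For $\theta=(w,\lambda,\nu)$, define

$$A_\theta=[I,\,w],\qquad \Omega_\theta=\begin{bmatrix}\mu I&\lambda\\ \lambda^T&\nu\end{bmatrix}.$$

On the concentric ball of twice the radius, $\Omega_\theta\succeq(\mu/4)I$ and $\|A_\theta\|^2\le3$.

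In one *trial*, we draw $\theta$ uniformly from $\mathcal B$ and give the estimator the input–output record

$$XA_\theta+\text{white noise of covariance }\Omega_\theta. \tag{14}$$

The trial succeeds if $|\hat w-w|\le\epsilon$. The test performs $\lceil\epsilon^{-2}\rceil$ independent trials. It fires if at least 65% of them succeed and $\|X\|^2\le16KN$.

*Theorem 2 (Every Estimator Gives a Whiteness Test):* Let $N^{-1/2}\le\epsilon\le c/n$. For any estimator, this procedure is a whiteness test of exponent $c\epsilon^{-2}$. It detects every regular $(S,V)$ such that the estimator has accuracy $\epsilon$ at $(S,V+\mu I)$.

*Proof:* Let $\psi(X)$ be the success probability of a trial given $X$.

*Detection.* The record (14) follows (1) with input $S$, weights $w$, and noise covariance $A_\theta^TVA_\theta+\Omega_\theta$. The input block is $V+\mu I$, and the output variance is at most $2\|V+\mu I\|$. Hence $\mathbb E\psi(X)\ge0.9$, and Markov's inequality gives $\mathbb P(\psi(X)\ge0.7)\ge2/3$. The norm condition fails with probability at most $e^{-cN}$. By Hoeffding's inequality, the test fires with probability at least $1/2$ when the constant in $\epsilon\le c/n$ is small.

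*False alarms.* Suppose that $Sb=0$ for a unit vector $b$. If $\|V\|>64K$, project $X$ on the top eigenvector of $V$. The norm condition then holds with probability at most $\mathbb P(\chi_N^2\le N/4)\le e^{-cN}$. We may thus assume $\|V\|\le64K$. By Hoeffding's inequality, it suffices to prove

$$\mathbb P(\psi(X)\ge0.6)\le e^{-c/\epsilon^2}. \tag{15}$$

Consider the flow

$$\theta_t=\big(w+tb,\ \lambda-tVb,\ \nu-2t\,b^TVw-t^2b^TVb\big).$$

It preserves volume and has bounded speed near $\mathcal B$. For $|t|\le3\epsilon$, it keeps $\mathcal B$ inside the doubled ball. The image of $\mathcal B$ at time $3\epsilon$ contains the concentric ball of radius $\mu/20-C\epsilon$. For uniform $\theta$, the total variation distance between $\theta$ and $\theta_{3\epsilon}$ is therefore at most $Cn\epsilon\le0.1$.

Let $\phi_\theta(t)$ be the probability, given $X$, that the estimator returns a point within $\epsilon$ of the *initial* vector $w$ when (14) is generated with $\theta_t$. No output is within $\epsilon$ of both $w$ and $w+3\epsilon b$. Hence $\phi_\theta(3\epsilon)+\phi_{\theta_{3\epsilon}}(0)\le1$. Averaging over $\theta$ gives

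$$2\psi(X)-1.1\le-\mathbb E_\theta\int_0^{3\epsilon}\phi_\theta'(t)\,dt. \tag{16}$$

We now put $\phi_\theta'(t)$ in the form of Lemma 1. Write $A=A_{\theta_t}$ and $\Omega=\Omega_{\theta_t}$. Let $f$ assign to each input–output record the probability that the estimator's output is within $\epsilon$ of $w$. Let $f_\Omega$ be $f$ smoothed by white noise of covariance $\Omega$, so that $\phi_\theta(t)=f_\Omega(XA)$. Put $h(X)=\nabla_df_\Omega(XA)$, where the gradient is taken in the output column. The chain rule and the heat equation give

$$\phi_\theta'(t)=h^TXb-\sum_{j=1}^n(Vb)_j\sum_{k=1}^N\frac{\partial h_k}{\partial X_{kj}}. \tag{17}$$

Here we used $\dot\lambda=-Vb$ and $\dot\nu=-2b^TV(w+tb)$.

With $s'=\mu/16$, the matrix $\Omega'=\Omega-s'A^TA$ satisfies $\Omega'\succeq s'I$. Let $\Xi$ be white with covariance $s'I$. Then $h=\mathbb E[g\mid X]$, where

$$g=\nabla_df_{\Omega'}\big((X+\Xi)A\big),\qquad |g|\le1/\sqrt{s'} .$$

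Gaussian integration by parts turns (17) into

$$\phi_\theta'(t)=\mathbb E\big[g^T(Xb-\Xi Vb/s')\mid X\big].$$

Since $Sb=0$, the column $Xb=Ub$ is white and has cross covariance $Vb$ with $U$. Lemma 1 gives $\mathbb Ee^{x\phi_\theta'(t)}\le e^{Cx^2}$ for all real $x$. By Jensen's inequality, the same bound holds for the average of $\phi_\theta'(t)$ over $\theta$ and $t$. If $\psi(X)\ge0.6$, then (16) forces this average to be at most $-1/(30\epsilon)$. Chernoff's bound proves (15). □

*Uncorrelated Input and Output Noise:* The converse also covers estimators that assume $U$ and $u$ to be independent, provided that they tolerate a white Gaussian component in the true input. For $\theta\in\mathcal B$, there is a symmetric matrix $B$ with $Bw=\lambda$ and $\|B-\mu I/2\|\le0.08\mu$. Then

$$A_\theta^TVA_\theta+\Omega_\theta=A_\theta^T(V+B)A_\theta+\operatorname{diag}(\mu I-B,\ \nu-w^TBw),$$

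and the last matrix is positive definite. So (14) is also a record with independent input and output noise, whose true input is $S$ plus a white component of covariance $V+B$.

## VI. CONSEQUENCES AND DISCUSSION

In this section $n$ is fixed, and constants may depend on it. Theorems 1 and 2 are used with $K+1$ in place of $K$ where needed.

*1) The Attainable Accuracy:* Let $\mathcal S$ be any set of inputs. Let $D_*(V)$ be the supremum of the exponents of tests that detect $(S,V)$ for all $S\in\mathcal S$, capped at $N$. Let $\epsilon_*(V)$ be the infimum of the accuracies that one estimator attains at all these pairs, raised to $N^{-1/2}$ if it is smaller.

*Corollary 1:* Suppose that $(S,V)$ is regular for all $S\in\mathcal S$, and put $D'=D_*(V+2\mu I)$. Then

$$\frac{c}{\sqrt{D_*(V)}}\ \le\ \epsilon_*(V+\mu I)\ \le\ C\sqrt{\frac{1+(n-1)\log(N/D')}{D'}} .$$

*Proof:* The left inequality follows from Theorem 2. The right one follows from Theorem 1 with $\alpha=1/20$ and $t=3$. Outside the ranges of those theorems, use $D_*\ge\log2$, attained by a coin toss, and $\epsilon_*\le2$, attained by $\hat w=0$. □

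For one weight, consistent estimation on a sequence of input classes is therefore possible if the exponent diverges at a slightly higher noise level, and only if it diverges at a slightly lower one. The same statement holds when both tests and estimators must run in polynomial time.

*2) Choosing Among Estimators:* Validation by output error cannot choose among EWC lags, cumulant methods, and other estimators, because it favors the biased least squares solution. Tests, however, can be combined by a union bound.

*Corollary 2:* Let $m$ estimators be given as black boxes, and let $0<\alpha\le1/2$. There is one estimator, with running time polynomial in $N$, $m$, and $1/\alpha$, that has the following property. Suppose that $(S,V)$ is regular and that some member of the list has accuracy $\epsilon$ at $(S,V+2\mu I)$, where $C\log(m/\alpha)\le\epsilon^{-2}\le N$. Then, on data with input $S$ and input noise covariance $V$,

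$$|\hat w-w|\le C\epsilon\sqrt{\log(1/\alpha)+(n-1)\log(2N\epsilon^2)}$$

with probability at least $1-2\alpha$. Neither $\epsilon$ nor the successful member needs to be known.

*Proof:* Consider the levels $\epsilon_j=2^jN^{-1/2}$, $j\ge0$, for which $\epsilon_j^{-2}\ge(C/4)\log(m/\alpha)$. At each level, convert all $m$ estimators by Theorem 2, and fire if any of the resulting tests fires. After absorbing $\log m$, this test has exponent $D_j=c\epsilon_j^{-2}$. Run Table I at every level, and return the answer with the largest $D_j$.

Let $j_*$ be the first level with $\epsilon_{j_*}\ge\epsilon$. Its test detects $(S,V+\mu I)$, so this level answers with probability at least $1-\alpha$. At level $j_*-i$, apply Theorem 1a) with $t=\log(1/\alpha)+i+1$. The failure probabilities sum to at most $\alpha$. Since $D_{j_*-i}=4^iD_{j_*}$, each of the bounds (11) is at most the stated one. □

Following Levin's enumeration idea [18], take the list to be the first $N$ programs, each stopped after $N^k$ steps. This gives, for each $k$, a single polynomial-time estimator that eventually matches every time-$N^k$ estimator on every regular input, in the sense and range of Corollary 2.

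*3) Compressors as Instruments:* Let $n=1$. Quantize the samples of $X$ to a finite alphabet, obtaining a string $[X]$. Let $\operatorname{len}([X])$ be its length in nats under any prefix code. Let $\pi_\sigma$ be the law of the string under white noise of variance $\sigma^2$. The *saving* of the code is

$$\inf_{\sigma>0}\{-\log\pi_\sigma([X])\}-\operatorname{len}([X]).$$

By Kraft's inequality, firing when the saving is at least $D$ is a test of exponent $D$; such tests are studied in [19]. By Theorem 1, a compressor that saves $D\le N$ nats on the dithered input with probability at least $1/2$ yields an estimator with error $O(D^{-1/2})$.

*Corollary 3:* Let $n=1$ and $K^{-1}\le V\le K$. There is one polynomial-time estimator for which $\sqrt N(\hat w-w)$ is bounded in probability whenever the input is stationary, ergodic, independent of the noise, of power less than $K$, and neither zero nor centered white Gaussian.

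*Proof:* Let quantizer $j$ have boundaries $2^{-j}\mathbb Z\cap[-j,j]$. Use the Lempel–Ziv code, whose length per symbol converges almost surely to the entropy rate of any stationary ergodic finite-alphabet source [20].

The input plus white noise of variance $V+\mu$ is stationary and ergodic. It is not centered white Gaussian, as division of characteristic functions shows. The quantizers are nested and generate the Borel sets, and the probability of $[1,\infty)$ determines $\sigma$. Hence, for some $j$, the quantized process differs from every $\pi_\sigma$.

For this $j$, the saving per symbol converges almost surely to a sum of two nonnegative terms. The first is the marginal entropy minus the entropy rate. The second is the least divergence of the marginal law from a quantized centered Gaussian law. This minimum is attained because every cell has positive probability. The two terms cannot both vanish, so the saving grows linearly in $N$.

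At level $D$, fire if some quantizer $j\le\log N$ saves at least $D+\log N$ nats. The minimization over $\sigma$ is convex in $1/\sigma$, and one nat of precision suffices. Run Table I with $\alpha=1/N$ at all admissible levels $D=N4^{-i}$, and return the answer from the highest level that answers. For almost every input realization and all large $N$, the pair $(S,V)$ is regular, and a fixed level $i$ answers with probability at least $1-1/N$. Theorem 1a), applied to levels $0,\dots,i$, completes the proof. □

No mixing rate or higher moment of the input is required. The excluded inputs are indistinguishable from noise in (1).

*4) Scope of the Results:* Theorem 1 applies to an $n$-tap FIR filter after retaining every $n$th regressor, which makes the noise rows independent. The converse is not claimed for that more structured problem. Gaussian input noise is essential to our formulation, since otherwise a normality test can fire on noise alone. The constant obtained in Lemma 3 is exponentially small in $(K/\mu)^3$.

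## VII. CONCLUSION

EWC turns one departure from whiteness into an estimate free of noise bias. For white Gaussian noise and bounded powers, we showed that any detectable departure can be used in this way, and that every accurate estimator implies such a departure. Up to a fixed noise margin, the attainable error for one weight is the inverse square root of the attainable false-alarm exponent, with or without a polynomial-time restriction. For several weights, a factor $\sqrt{1+\log(N/D)}$ remains between the bounds. Removing this factor, improving the constants, and treating non-Gaussian noise of unknown law are open problems.

## APPENDIX A

We prove (7). Suppress time indices, and regard $f=\beta\nabla F$ as a function of $y$. The generator of (5) is $\mathcal G=\mathcal L+(1+\eta)f\cdot\nabla$. Its adjoint in $L^2(\gamma)$ is

$$\mathcal G^*\varrho=\mathcal L\varrho-(1+\eta)\big(\beta\varrho\,\mathcal LF+\langle f,\nabla\varrho\rangle\big).$$

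For $\varrho=pe^{\beta F}$, we have $\nabla\varrho/\varrho=v+f$ and

$$\frac{\mathcal L\varrho}{\varrho}=\frac{\mathcal Lp}{p}+2\langle f,v\rangle+\beta\mathcal LF+|f|^2,\qquad \frac{\partial_t\varrho}{\varrho}=\frac{\mathcal Lp}{p}-\eta\beta\mathcal LF .$$

It follows that

$$\partial_t\varrho=\mathcal G^*\varrho-\chi\varrho,\qquad \chi=(1-\eta)\langle f,v\rangle-\eta|f|^2 .$$

By the Feynman–Kac formula, the function

$$\psi_s(y)=\mathbb E\Big[\exp\Big(-\int_s^t\chi_r(Y_r)\,dr\Big)\,\Big|\,Y_s=y\Big]$$

solves $\partial_s\psi+\mathcal G\psi=\chi\psi$. The spatial derivatives of $F$ are bounded and $v$ is affine, so $\psi$ and its derivatives grow at most exponentially in $|y|$. The measure $\varrho\gamma$ has Gaussian tails. We may therefore differentiate under the integral and integrate by parts, which shows that $\int\psi_s\varrho_s\,d\gamma$ is constant in $s$. Comparing $s=0$ with $s=t$ gives

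$$\mathbb E\exp\{\beta F_0(Y_0)-W_t+A_t\}=\int e^{\beta F_t}p_t\,d\gamma ,$$

which is the equality in (7). The inequality follows from $F_t\le1$.

## APPENDIX B

We implement Lemma 3 in polynomial time. The identity

$$\nabla P_s\varphi(y)=(e^{2s}-1)^{-1/2}\,\mathbb E\big[\xi\,\varphi(e^{-s}y+\sqrt{1-e^{-2s}}\,\xi)\big],\qquad \xi\sim\gamma,$$

gives an unbiased gradient estimate from one oracle call. Its second moment is at most $N/(2a)$ for $s\ge a$.

Take a time grid of mesh $\Delta$ that contains the checkpoints. At each grid point, estimate the force by an average $\hat f$ over $\lceil1/\Delta\rceil$ calls. Hold the force term fixed until the next grid point, and solve the resulting linear stochastic equation exactly.

The spatial derivative of $\nabla F_t$ is bounded, and its time derivative is at most $N^C(1+|y|)$. All moments of fixed order of the simulated path are polynomially bounded in $N$. Along that path, therefore,

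$$\mathbb E|\hat f_t-\beta\nabla F_t(Y_t)|^2\le N^C\Delta .$$

By Girsanov's theorem and Pinsker's inequality, the simulated and exact paths can be coupled to agree except with probability $N^C\sqrt\Delta$. The sums approximating the integrals in $A_t$ and $H$ have mean errors of the same form at every checkpoint. Since the stopping threshold has a bounded density, the two procedures also choose the same $\tau$ except with probability $N^C\sqrt\Delta$.

Project the simulated output onto the unit ball. If $\Delta$ is a sufficiently small inverse power of $N$, its mean squared distance from the exact output is at most $N^{-2}$. Since $\mathbb E|v_0(Y_0)|^2\le CN$, the left side of (4) changes by at most $CN^{-1/2}$. This is absorbed by adjusting $c_0$ and $D_0$.
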